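# LARGER STEP SIZES FOR AN INERTIAL SPLITTING METHOD, UP TO THE CRITICAL INERTIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial splitting method of Nguyen, Hoang, Nguyen and Ha for the sum of a maximally monotone operator and a monotone $L$-Lipschitz operator in a Hilbert space, assuming that a zero exists. Weak convergence was known for inertia $0\le\alpha<1/3$ and step size $\gamma<(1-3\alpha)/(3L)$. We prove it for every $\alpha\in[0,1/3]$ and $\gamma<\kappa(\alpha)/L$, where $\kappa$ is explicit and never smaller than $1/4$. This bound is the best possible for $1/(5+\sqrt3)\le\alpha\le1/5$, and it is at least three quarters of the best possible for the other values of $\alpha\in[0,1/3]$. When the Lipschitz operator is affine, we determine the exact range of step sizes for all $\alpha\in[0,1/3]$. For $\alpha>1/3$, no step size works for all problems.

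**Keywords:** monotone inclusion, splitting method, inertial effect, sharp step size, integral quadratic constraint.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $A\colon\mathcal H\to2^{\mathcal H}$ be maximally monotone, and let $B\colon\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz. We are concerned with the problem

$$\text{find }\overline x\in\mathcal H\text{ such that }0\in(A+B)\overline x,\tag{1.1}$$

which is always assumed to be solvable.

The forward-reflected-backward method (FRB) of Malitsky and Tam [1] solves (1.1) with one resolvent and one new value of $B$ per iteration. With inertia, it reads

$$x_{k+1}=J_{\gamma A}\big(x_k+\alpha(x_k-x_{k-1})-2\gamma Bx_k+\gamma Bx_{k-1}\big),\tag{1.2}$$

and it converges weakly if $0\le\alpha<1/3$ and $\gamma L<(1-3\alpha)/2$. Shehu [2] used a pair of skew operators to show that this is sharp at $\alpha=0$. Nguyen, Hoang, Nguyen and Ha [3] introduced a variant with three values of $B$, recalled below as Algorithm 3.1. Their main result [3, Theorem 3.2] gives weak convergence when

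$$0\le\alpha<\tfrac13,\qquad\gamma L<\tfrac{1-3\alpha}{3}.\tag{1.3}$$

For the generalized FRB method with nonpositive inertia, see [4]. It contains the case $\alpha=0$ of Algorithm 3.1, for which the known condition is again $\gamma L<1/3$.

The bounds of [1] and [3] tend to zero as $\alpha\to1/3$. We show that, for Algorithm 3.1, the step size need not do so. For $\alpha\in[0,1/3]$, set

$$\Lambda(\alpha)=\min_{0<u<2}\frac{1-3\alpha+2\alpha u}{2\sqrt{u^3(2-u)}},\qquad\alpha_0=\frac1{5+\sqrt3}\approx0.1485,$$

$$\kappa(\alpha)=\begin{cases}(9+3\alpha)/25,&0\le\alpha\le1/8,\\ \sqrt{\alpha(2-7\alpha)},&1/8<\alpha<\alpha_0,\\ \Lambda(\alpha),&\alpha_0\le\alpha\le1/5,\\ (3-4\alpha)/6,&1/5<\alpha\le1/4,\\ 7/12-\alpha,&1/4<\alpha\le1/3.\end{cases}\tag{1.4}$$

Under the assumptions of [3] on $A$ and $B$, we prove weak convergence for $\alpha\in[0,1/3]$ and $\gamma L<\kappa(\alpha)$. In particular, $\gamma L<1/4$ suffices on this whole interval. Convergence can fail whenever $\gamma L\ge\Lambda(\alpha)$. The condition $\gamma L<\Lambda(\alpha)$ is sufficient if $\alpha\in[\alpha_0,1/5]$ or if $B$ is affine, so in these cases it is exact.

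The proof uses integral quadratic constraints and the continuation argument of Megretski and Rantzer [5], with multipliers of Zames–Falb type [6] for $A$. Such tools were applied to first-order methods in [7], [8]. Our main ingredient is Lemma 3.1, which is obtained by evaluating $B$ along an auxiliary sequence that the algorithm never visits. Pairwise inequalities are known not to characterize the restrictions of monotone Lipschitz operators to finite sets [9], and the idea of strengthening them through an additional point appears in [10].

## 2. Preliminaries

We write $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $\mathcal H$, of its complexification, and of $\ell^2(\mathbb Z;\mathcal H)$. The resolvent $J_A=(\mathrm{Id}+A)^{-1}$ of a maximally monotone operator is everywhere defined and nonexpansive, and its range is $\operatorname{dom}A$. In the setting of (1.1), $A+B$ is maximally monotone, so its graph is sequentially closed in $\mathcal H^{weak}\times\mathcal H^{strong}$ [11, Corollary 24.4 and Proposition 20.33].

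For a sequence $y=(y_k)_{k\in\mathbb Z}$, let $\Delta y_k=y_k-y_{k-1}$. We put

$$w=e^{i\theta},\qquad u=1-\cos\theta\in[0,2],\qquad\hat y=\sum_ky_kw^k,$$

and $\int$ denotes the mean over $\theta\in[-\pi,\pi]$. A polynomial in $w$ also acts on sequences, through $(wy)_k=y_{k-1}$. Define

$$D=(1-w)(1-\alpha w),\qquad Q=\tfrac52w-2w^2+\tfrac12w^3,\qquad G=2w-w^2,$$

$$\rho=1-3\alpha+2\alpha u,\qquad g=1+2u-2u^2,\qquad h=4u^3(2-u).$$

Since $(1-w)^2=-2uw$, direct computation gives

$$\begin{gathered}Q=1-(1-w)^2(1-\tfrac w2)=1+uG,\qquad\operatorname{Re}D=u\rho,\\ \operatorname{Re}G=g,\qquad\operatorname{Im}G=2u\sin\theta,\qquad|G|^2=g^2+h=1+4u.\end{gathered}\tag{2.1}$$

Let $\alpha\in[0,1/3]$. Then $\rho\ge u/2=|1-w|^2/4$. The derivative of $\rho/\sqrt h$ has the sign of $2\alpha u(u-1)-(1-3\alpha)(3-2u)$. Hence the minimum $\Lambda(\alpha)$ is attained at the unique $s\in[1,3/2]$ such that

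$$\alpha=\frac{3-2s}{2s^2-8s+9}.\tag{2.2}$$

The number $s$ decreases as $\alpha$ increases. For $\alpha=\alpha_0$, it equals the positive zero $u_0=(1+\sqrt3)/2$ of $g$. The function $\Lambda$ is concave and nonincreasing, with $\Lambda(0)=2/(3\sqrt3)$ and $\Lambda(1/3)=1/3$.

**Definition 2.1.** *A weight is a function $M=1+u\varphi$, where*

$$\varphi=\sum_{j=1}^4m_j|1+w+\dots+w^{j-1}|^2,\qquad m_j\ge0.$$

*We associate with it the function $F=MG+\varphi=G+\varphi Q$.*

**Definition 2.2.** *A path is a sequence $(y_k)_{k\in\mathbb Z}$ in $\mathcal H$ with finitely many nonzero increments. Given a path and a monotone $1$-Lipschitz operator $T\colon\mathcal H\to\mathcal H$, set $e_k=\Delta y_k$, $f_k=Ty_k-Ty_{k-1}$, and*

$$I(\alpha,\kappa)=\int\Big(M\rho\|\hat e\|^2+\kappa\operatorname{Re}\langle F\hat f\mid\hat e\rangle\Big).$$

*The pair $(\alpha,\kappa)\in[0,1/3]\times[0,\infty)$ is admissible for the weight $M$ if $I(\alpha,\kappa)\ge0$ for every such operator and every path.*

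As $I$ is affine in $(\alpha,\kappa)$, the pairs admissible for a fixed weight form a convex set. This set contains $[0,1/3]\times\{0\}$.

## 3. The method and its convergence

The method of [3] is the following.

**Algorithm 3.1.** *Choose $\gamma>0$, $\alpha\ge0$ and $x_{-1},x_0,x_1\in\mathcal H$. For $k\ge1$, compute*

$$x_{k+1}=J_{\gamma A}\Big[x_k+\alpha(x_k-x_{k-1})-\gamma\Big(\frac52Bx_k-2Bx_{k-1}+\frac12Bx_{k-2}\Big)\Big].\tag{3.1}$$

Four lemmas prepare the convergence theorem. The first two produce admissible pairs, and the last two turn admissibility into estimates on the iterates.

**Lemma 3.1.** *Let $T$, $y$, $e$, $f$ be as in Definition 2.2. For every $\tau>0$,*

$$\int\frac{\tau u\big(\|\hat e\|^2-\|\hat f\|^2\big)+2\operatorname{Re}\langle\hat f\mid\hat e\rangle}{1+\tau^2u^2}\ge0.\tag{3.2}$$

*Proof.* Let $v\in\ell^2(\mathbb Z;\mathcal H)$ and $d_k=T(y_k+v_k)-Ty_k$, so that $\|d\|\le\|v\|$. Apply the monotonicity of $T$ to consecutive points of $y+v$, sum over $k$, and use Young's inequality. This gives

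$$0\le2\langle e+\Delta v\mid f+\Delta d\rangle\le2\langle e+\Delta v\mid f\rangle+\frac\tau2\|\Delta^*(e+\Delta v)\|^2+\frac2\tau\|v\|^2.\tag{3.3}$$

Write $\sigma=\tau u$ and choose $v$ by

$$\hat v=-\frac\tau2(1-\overline w)\frac{\hat f+\sigma\hat e}{1+\sigma^2}.$$

This function is bounded, and replacing $\theta$ by $-\theta$ conjugates it. It therefore defines an element of $\ell^2(\mathbb Z;\mathcal H)$. Since $|1-w|^2=2u$, the transform of $e+\Delta v$ is $(\hat e-\sigma\hat f)/(1+\sigma^2)$. By Parseval's identity, the right-hand side of (3.3) equals

$$\int\left(\frac{2\operatorname{Re}\langle\hat e-\sigma\hat f\mid\hat f\rangle}{1+\sigma^2}+\sigma\,\frac{\|\hat e-\sigma\hat f\|^2+\|\hat f+\sigma\hat e\|^2}{(1+\sigma^2)^2}\right).$$

The last numerator is $(1+\sigma^2)(\|\hat e\|^2+\|\hat f\|^2)$, and (3.2) follows. □

**Lemma 3.2.** *Let $\alpha\in[0,1/3]$.*

1. *The pair $(\alpha,\kappa(\alpha))$ is admissible for some weight.*
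2. *Suppose that $T$ is linear and $M=1$. Then $I(\alpha,\Lambda(\alpha))\ge0$ if $\alpha\ge\alpha_0$, and $I(\alpha,\Lambda(\alpha))\ge-\frac12\Lambda(\alpha)\langle f\mid e\rangle$ if $\alpha<\alpha_0$.*

*Proof.* For $\kappa>0$, write $\tilde\rho=\rho/\kappa$. Suppose that bounded real functions $P\ge0$ and $R$ of $u$ satisfy

$$2M\tilde\rho P-P^2-|F-R|^2\ge0.\tag{3.4}$$

Then $(2M\tilde\rho-P)\|\hat e\|^2+2\operatorname{Re}\langle(F-R)\hat f\mid\hat e\rangle+P\|\hat f\|^2\ge0$ for every $\theta$. Consequently,

$$\frac2\kappa I(\alpha,\kappa)\ge\int\Big(P\big(\|\hat e\|^2-\|\hat f\|^2\big)+2R\operatorname{Re}\langle\hat f\mid\hat e\rangle\Big).\tag{3.5}$$

For part 1, we take constants $n,\mu\ge0$ and $\tau>0$, and set

$$P=n+\frac{\mu\tau u}{1+\tau^2u^2},\qquad R=\frac{\mu}{1+\tau^2u^2}.$$

The right-hand side of (3.5) is then nonnegative, by Lemma 3.1 and $\|f\|\le\|e\|$. After multiplication by $1+\tau^2u^2$, condition (3.4) becomes $\Psi\ge0$ on $[0,2]$, where

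$$\Psi=(1+\tau^2u^2)\big(2nM\tilde\rho-n^2-|F|^2\big)+2\mu\tau u(M\tilde\rho-n)+2\mu\operatorname{Re}F-\mu^2.\tag{3.6}$$

We treat the five intervals in (1.4) in turn.

*Case 1: $0\le\alpha\le1/8$.* Take $\kappa=\kappa(\alpha)$, $\mu=0$ and $M=1+mu$, where

$$\xi=\frac12+4\alpha,\qquad p=\frac9{10}+\frac{9\alpha}5,\qquad m=\frac{1-\xi}{2\xi},\qquad n=\frac p{\kappa\xi}.$$

By (2.1), $|F|^2=M\big(1+2m+(4+5m)u\big)+m^2$. Thus $(2nM\tilde\rho-n^2-|F|^2)/M$ is an affine function minus $(n^2+m^2)/M$, and is concave in $u$. Its nonnegativity at $u=0$ and at $u=2$ amounts to

$$p+\frac{\kappa^2(1+\xi)^2}{4p}\le2\xi(1-3\alpha),\qquad p+\frac{\kappa^2(5+\xi)^2}{4p}\le2(1+\alpha).$$

The right-hand sides are concave in $\alpha$. The left-hand sides are convex, because $\kappa(1+\xi)$ and $\kappa(5+\xi)$ are positive and convex, while $p$ is positive and affine. At $\alpha=0$, the inequalities read $0.981\le1$ and $1.989\le2$. At $\alpha=1/8$, both are equalities. They therefore hold on the whole interval.

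*Case 2: $1/8<\alpha<\alpha_0$.* Take $M=1$, $\mu=0$, $\kappa^2=\alpha(2-7\alpha)$ and $n=\kappa/\alpha$. Then $2n\tilde\rho-n^2=1+4u$, so $\Psi=0$.

*Case 3: $\alpha_0\le\alpha\le1/5$.* Take $M=1$ and $\kappa=\Lambda(\alpha)$. By (2.2), $1.3\le s\le u_0$. Put $g_s=g(s)\in[0,0.22]$, $\omega=\sqrt{h(s)}>2$ and $\beta=\alpha/\kappa$, and choose

$$n=\omega-2g_s,\qquad\mu=5g_s,\qquad\tau=2/s.$$

Then $P(s)=\omega=\tilde\rho(s)$ and $R(s)=g_s$. The left-hand side of (3.4) equals

$$(\tilde\rho^2-h)-(P-\tilde\rho)^2-(R-g)^2.\tag{3.7}$$

Each of these three terms vanishes at $s$ together with its derivative. Since $\Psi$ has degree at most three, $\Psi=(u-s)^2(c_1u+c_0)$. It remains to show that $c_0,c_1\ge0$.

The equality $(\tilde\rho^2)'(s)=h'(s)$ gives

$$\beta\omega=2s^2(3-2s)=1+g_s(2s-1),\qquad\beta=(3-2s)\sqrt{\frac s{2-s}}.$$

The square root lies in $[4/3,3/2]$, so $\frac43(3-2s)\le\beta\le0.6$. The leading coefficient in (3.6) is

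$$c_1=4\tau^2(n\beta-1)=4\tau^2g_s(2s-1-2\beta)\ge0.$$

Using $\tilde\rho(0)=\omega-2\beta s$ and $\omega^2=1+4s-g_s^2$, we also find

$$\begin{aligned}s^2c_0&=2n\tilde\rho(0)-n^2-(1-5g_s)^2\\&=4g_s(13s^2-14s-5+2s\beta)\ge4g_s\big(\tfrac{23}3s^2-6s-5\big)\ge0,\end{aligned}$$

where the last inequality holds because $s\ge1.3$.

*Case 4: $1/5<\alpha\le1/4$.* At $\alpha=1/5$, we have $s\in[1.3,1.31]$, $\rho(s)\ge0.92$ and $h(s)<6.25$. Hence $\Lambda(1/5)>11/30$, and $(1/5,11/30)$ is admissible for $M=1$ by Case 3. For $(\alpha,\kappa)=(1/4,1/3)$, the choice $M=1$ and $(n,\mu,\tau)=(3/2,1,3/2)$ gives

$$\Psi=\tfrac u8(18-14u+9u^2)\ge0.$$

By convexity, every pair on the segment between these two is admissible.

*Case 5: $1/4<\alpha\le1/3$.* Write $c=1-u=\cos\theta$. Take $m_1=m_3=0$, $m_2=1/2$ and $m_4=1/8$. Then $\varphi=1+c+c^2+c^3$, $M=2-c^4$, and

$$\begin{aligned}\operatorname{Re}F&=3+5c-3c^2+c^3-c^4-2c^5+2c^6,\\|F|^2&=25-2c+7c^2+8c^3-19c^4+4c^5-c^6-2c^7+5c^8.\end{aligned}$$

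For $(\alpha,\kappa)=(1/3,1/4)$, choose $(n,\mu,\tau)=(0,5,1)$. For $(\alpha,\kappa)=(1/4,1/3)$, choose $(n,\mu,\tau)=(3/2,5,3/2)$. Formula (3.6) gives $\Psi=u^2p_1(c)/3$ and $\Psi=up_2(c)/16$, respectively, where

$$\begin{aligned}p_1(c)&=25+42c-12c^3+7c^4-36c^5-12c^6+6c^7-15c^8,\\p_2(c)&=85+71c-44c^2-48c^3+213c^4-351c^5+66c^6+116c^7-252c^8+180c^9.\end{aligned}$$

The table lists the coefficients of these polynomials in the basis $v^j(1-v)^{d-j}$, $j=0,\dots,d$, where $d$ is the degree.

| Polynomial | Coefficients |
|---|---|
| $p_1(v)$ | 25, 242, 994, 2270, 3167, 2742, 1384, 336, 5 |
| $p_1(-v)$ | 25, 158, 406, 530, 347, 114, 76, 72, 5 |
| $p_2(v)$ | 85, 836, 3584, 8772, 13687, 14134, 9408, 3742, 576, 36 |
| $p_2(-v)$ | 85, 694, 2448, 4892, 6311, 6336, 6184, 5186, 2360, 100 |

All entries are positive, so $p_1$ and $p_2$ are positive on $[-1,1]$. Both pairs are thus admissible for the same weight, and convexity finishes part 1.

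For part 2, let $\kappa=\Lambda(\alpha)$. Linearity gives $\hat f=T\hat e$. Hence $\|\hat f\|\le\|\hat e\|$ and $\operatorname{Re}\langle\hat f\mid\hat e\rangle\ge0$ for every $\theta$.

If $\alpha\ge\alpha_0$, take $P=\tilde\rho$ and $R=\max\{g,0\}$. For $u\le u_0$, (3.4) reads $\tilde\rho^2\ge h$, which holds by the definition of $\Lambda$. For $u\ge u_0$, it reads $\tilde\rho^2\ge1+4u$. This holds at $u_0$, and hence beyond $u_0$, because the derivative of $\rho^2/(1+4u)$ has the sign of $\alpha(4+2u)-1\ge0$. Now (3.5) gives the claim.

If $\alpha<\alpha_0$, then $-1/2\le g(s)<0$. Take the constants $P=\sqrt{h(s)}$ and $R=g(s)$. The left-hand side of (3.4) is a quadratic with leading coefficient $-4g(s)>0$, and by (3.7) it has a double zero at $s$. It is therefore nonnegative, and (3.5) again gives the claim. □

For the next two lemmas, assume that $0\in A0$, and let $T$ be monotone and $1$-Lipschitz with $T0=0$. Given an input $(r_k)_{k\ge0}$, consider the recursion

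$$x_k=J_A\big(x_{k-1}+\alpha e_{k-1}-\ell(Qb)_k+r_k\big),\qquad k\ge0,\tag{3.8}$$

where $b_k=Tx_k$, $e=\Delta x$, and all sequences vanish for $k<0$. Set

$$f=\Delta b,\qquad a=r-Dx-\ell Qb,\qquad t=a+\ell b.$$

Then $a_k\in Ax_k$ and $\langle t_k\mid x_k\rangle\ge\ell\langle b_k\mid x_k\rangle\ge0$ whenever $\ell\geq0$. By (2.1),

$$t_k=r_k+z_{k-1}-z_k,\qquad\text{where}\quad z_k=x_k-\alpha x_{k-1}-\ell\big(f_k-\tfrac12f_{k-1}\big).\tag{3.9}$$

Fix $\overline\alpha\in[0,1/3]$. Let $\overline\kappa=\kappa(\overline\alpha)$; if $T$ is linear, $\overline\kappa=\Lambda(\overline\alpha)$ is also allowed. Fix $\overline\ell\in(0,\overline\kappa)$, and let $\Gamma$ be the polygonal line from $(0,0)$ through $(\overline\alpha,0)$ to $(\overline\alpha,\overline\ell)$.

**Lemma 3.3.** *There is a constant $C\ge1$ such that, for all $(\alpha,\ell)\in\Gamma$, all inputs and all $N\ge0$,*

$$\|x_N\|^2+\sum_{k\le N}\big(\langle t_k\mid x_k\rangle+\|\Delta e_k\|^2\big)\le C(\eta_N+E_N),\tag{3.10}$$

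*where*

$$\eta_N=\sum_{j=0}^2\|e_{N-j}\|^2,\qquad E_N=\sum_{k,l\le N,\ |k-l|\le4}\|r_k\|\,\|x_l\|.$$

*Proof.* A superscript $N$ will mean that the terms of index greater than $N$ are replaced by zero. The path $y_k=x_{\min\{k,N\}}$ has increments $e^N$, and $Ty$ has increments $f^N$. In this proof, $\hat e$, $\hat f$ and $I$ refer to this path and to the weight that Lemma 3.2 provides for $(\overline\alpha,\overline\kappa)$. Let $S_N=\sum_{k\le N}\langle t_k\mid x_k\rangle$.

With $v_k=f_k-\frac12f_{k-1}$, summation by parts gives

$$\begin{aligned}2\sum_{k\le N}\langle e_k-\alpha e_{k-1}\mid x_k\rangle&=(1-\alpha)\|x_N\|^2+2\alpha\langle e_N\mid x_N\rangle+\int\rho\|\hat e\|^2,\\-2\sum_{k\le N}\langle\Delta v_k\mid x_k\rangle&=-2\langle v_N\mid x_N\rangle+\int\operatorname{Re}\langle G\hat f\mid\hat e\rangle.\end{aligned}$$

We combine these identities with (3.9), $\|f_k\|\le\|e_k\|$, $1-\alpha\ge2/3$ and Young's inequality. For an absolute constant $C_1$, we obtain

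$$\tfrac12\|x_N\|^2+2S_N+\int\Big(\rho\|\hat e\|^2+\ell\operatorname{Re}\langle G\hat f\mid\hat e\rangle\Big)\le C_1(\eta_N+E_N).\tag{3.11}$$

The points $(y_k,a_{\min\{k,N\}})$ lie in the graph of $A$. Apply monotonicity to the points of indices $k$ and $k-j$, multiply by $m_j$, and sum over $k$ and $j$. The result is

$$\int\varphi\operatorname{Re}\big\langle\widehat{(\Delta a)^N}\mid\hat e\big\rangle\ge0.$$

Moreover, $(\Delta a)^N=(\Delta r)^N-De^N-\ell Qf^N+\varepsilon$, where $\varepsilon$ is supported on $\{N+1,N+2,N+3\}$ and has norm at most a constant times $\sqrt{\eta_N}$. As $\varphi$ is a trigonometric polynomial of degree at most three, it couples only indices that differ by at most three. Therefore

$$\int\varphi\Big(u\rho\|\hat e\|^2+\ell\operatorname{Re}\langle Q\hat f\mid\hat e\rangle\Big)\le C_2(\eta_N+E_N),$$

where $C_2$ depends only on the weight. Adding this to (3.11) yields

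$$\tfrac12\|x_N\|^2+2S_N+I(\alpha,\ell)\le(C_1+C_2)(\eta_N+E_N).\tag{3.12}$$

Let $\delta=1-\overline\ell/\overline\kappa$. We claim that

$$2S_N+I(\alpha,\ell)\ge2\delta S_N+\frac\delta2\int\rho\|\hat e\|^2.\tag{3.13}$$

This is clear if $\ell=0$. Otherwise $\alpha=\overline\alpha$, and

$$I(\alpha,\ell)\ge\delta\int\rho\|\hat e\|^2+\frac{\ell}{\overline\kappa}I(\alpha,\overline\kappa).$$

So (3.13) holds if $I(\alpha,\overline\kappa)\ge0$. By Lemma 3.2, it remains to consider linear $T$ and $\alpha<\alpha_0$, where the last term is at least $-\frac\ell2\langle f^N\mid e^N\rangle$. In this case $\langle f_k\mid e_k\rangle\le2\langle b_k\mid x_k\rangle+2\langle b_{k-1}\mid x_{k-1}\rangle$, and $\ell\le\frac12\le\rho$. Hence

$$\frac\ell2\langle f^N\mid e^N\rangle\le\min\Big\{2S_N,\ \frac12\int\rho\|\hat e\|^2\Big\}\le2(1-\delta)S_N+\frac\delta2\int\rho\|\hat e\|^2,$$

which proves (3.13).

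Finally, $\rho\ge|1-w|^2/4$ gives $\int\rho\|\hat e\|^2\ge\frac14\sum_{k\le N}\|\Delta e_k\|^2$. Thus (3.12) and (3.13) imply (3.10). □

**Lemma 3.4.** *Let $(\alpha,\ell)=(\overline\alpha,\overline\ell)$, and suppose that only finitely many $r_k$ are nonzero. Then $(x_k)$ is bounded, $e_k\to0$, and $\sum_k\langle t_k\mid x_k\rangle<\infty$.*

*Proof.* We first allow any $(\alpha,\ell)\in\Gamma$ and any input. Fix $q\in[1-1/(9C^2),1)$ and put $\|y\|_q^2=\sum_{k\ge0}q^k\|y_k\|^2$.

Suppose that $\|x\|_q<\infty$. Parseval's identity on the circle of radius $\sqrt q$ and the Cauchy–Schwarz inequality give $\|e\|_q^2\le\|x\|_q\|\Delta e\|_q$. Hence

$$C\sum_Nq^N\eta_N\le3C\|e\|_q^2\le\frac12\|x\|_q^2+\frac{\|\Delta e\|_q^2}{2(1-q)}.$$

Multiplying (3.10) by $q^N$ and summing, we obtain

$$\|x\|_q^2+\frac1{1-q}\sum_kq^k\big(\langle t_k\mid x_k\rangle+\|\Delta e_k\|^2\big)\le2C\sum_Nq^NE_N.\tag{3.14}$$

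Since $\sum_Nq^NE_N\le9\|r\|_q\|x\|_q/(1-q)$, it follows that

$$\|x\|_q<\infty\quad\Longrightarrow\quad\|x\|_q\le K\|r\|_q,\qquad K=\frac{18C}{1-q}.\tag{3.15}$$

Call a point of $\Gamma$ *stable* if, for these parameters, $\|r\|_q<\infty$ always implies $\|x\|_q<\infty$. The point $(0,0)$ is stable, because there $\|x_k\|\le\|x_{k-1}\|+\|r_k\|$.

Let $(\alpha,\ell)$ be stable, and let $(\alpha',\ell')\in\Gamma$ differ from it by at most $1/(14K)$ in each coordinate. The solution $x$ for $(\alpha',\ell')$ with input $r$ is also the solution for $(\alpha,\ell)$ with input

$$r'_k=r_k+(\alpha'-\alpha)e_{k-1}-(\ell'-\ell)(Qb)_k.$$

Truncating $r'$ after index $N$ does not affect $x_0,\dots,x_N$. Stability and (3.15) therefore give

$$\|x^N\|_q\le K\|(r')^N\|_q\le K\|r\|_q+K\,\frac{2+5}{14K}\,\|x^N\|_q.$$

Thus $\|x^N\|_q\le2K\|r\|_q$ for all $N$, and $(\alpha',\ell')$ is stable. After finitely many such steps along $\Gamma$, we conclude that $(\overline\alpha,\overline\ell)$ is stable.

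Now consider the parameters and the input of the statement. Inequality (3.14) holds for all $q$ close to $1$, and $(E_N)$ is bounded. Multiplying by $1-q$ and letting $q\uparrow1$, we get

$$\sum_k\big(\langle t_k\mid x_k\rangle+\|\Delta e_k\|^2\big)<\infty.$$

In particular $\Delta e_k\to0$, and (3.10) gives $\|x_N\|\le C_3(1+\|e_N\|)$ for some constant $C_3$. For a fixed integer $m\ge1$ and $N\to\infty$, we have $e_{N+m}=e_N+o(1)$ and $me_N=x_{N+m}-x_N+o(1)$. Therefore

$$(m-2C_3)\|e_N\|\le2C_3+o(1).$$

As $m$ is arbitrary, $e_N\to0$. It follows that $(x_N)$ is bounded. □

We now return to the operators of problem (1.1) and state the main result.

**Theorem 3.5.** *Let $(x_k)$ be generated by Algorithm 3.1.*

1. *If $\alpha\in[0,1/3]$ and $\gamma L<\kappa(\alpha)$, then $(x_k)$ converges weakly to a point of $\operatorname{zer}(A+B)$.*
2. *If $B$ is affine, the same conclusion holds for $\alpha\in[0,1/3]$ and $\gamma L<\Lambda(\alpha)$.*
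3. *Suppose that $\alpha>1/3$, or that $\alpha\in[0,1/3]$ and $\gamma L\ge\Lambda(\alpha)$. Then there are monotone linear operators $A,B$ on $\mathbb R^2$ with $\|B\|=L$, and initial points, for which $(x_k)$ does not converge.*

*In particular, for $\alpha\in[\alpha_0,1/5]$, the algorithm converges weakly for all problems (1.1) and all initial points if and only if $\gamma L<\Lambda(\alpha)$. For the class of problems with affine $B$, this equivalence holds for every $\alpha\in[0,1/3]$.*

*Proof.* We prove parts 1 and 2 together. Fix $x^\star\in\operatorname{zer}(A+B)$ and set

$$\tilde A=\gamma\big(A(\cdot+x^\star)+Bx^\star\big),\qquad T=\frac{B(\cdot+x^\star)-Bx^\star}{L},\qquad\ell=\gamma L.$$

Then $0\in\tilde A0$ and $T0=0$, and $T$ is linear if $B$ is affine. Let $\tilde x_k=x_{k+2}-x^\star$ for $k\ge0$. Since $Q(1)=1$, this sequence satisfies (3.8) for $\tilde A$ with $r_k=0$ when $k\ge3$. The points $\tilde x_0,\tilde x_1,\tilde x_2$ lie in $\operatorname{dom}\tilde A$, so we can choose $r_0,r_1,r_2$ to make (3.8) hold for all $k\ge0$.

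By Lemma 3.4, $(x_k)$ is bounded and $x_{k+1}-x_k\to0$. For $k\ge3$, the vector $t_k=z_{k-1}-z_k$ belongs to $\gamma(A+B)x_{k+2}$ and does not depend on $x^\star$. By (3.9), $t_k\to0$. Hence every weak sequential cluster point of $(x_k)$ belongs to $\operatorname{zer}(A+B)$.

Let $x'$ and $x''$ be two such cluster points. Applying Lemma 3.4 with each of them in the role of $x^\star$, we see that the series $\sum_{k\ge3}\langle t_k\mid x_{k+2}-x'\rangle$ and $\sum_{k\ge3}\langle t_k\mid x_{k+2}-x''\rangle$ converge. Their difference telescopes, so $\langle z_k\mid x'-x''\rangle$ has a limit. Since $z_k-(1-\alpha)\tilde x_k\to0$, the sequence $\langle x_k\mid x'-x''\rangle$ also has a limit. Evaluating it along the two subsequences gives $\|x'-x''\|^2=0$. This proves weak convergence.

For part 3, identify $\mathbb R^2$ with $\mathbb C$. Given $\theta\in(0,\pi)$ and $b\in\mathbb C$, define

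$$\gamma Bx=bx,\qquad\gamma Ax=ax,\qquad a=-D(w)-Q(w)b.\tag{3.16}$$

For $b=i\gamma L$, the operator $B$ is monotone with norm $L$, and (2.1) gives

$$\operatorname{Re}a=u\big(\gamma L\sqrt h-\rho\big).$$

If $\alpha\le1/3$ and $\gamma L\ge\Lambda(\alpha)$, choose $\theta$ with $u=s$. If $\alpha>1/3$, choose $\theta$ so small that $\rho<0$. In both cases $\operatorname{Re}a\ge0$, so $A$ is maximally monotone, and $0\in\operatorname{zer}(A+B)$. By (3.16), the nonconvergent sequence $x_k=w^{-k}$ satisfies (3.1). □

The following examples compare Theorem 3.5 with the earlier conditions and show the role of its ingredients.

**Example 1.** The table gives the bounds on $\gamma L$, rounded to three decimals.

| $\alpha$ | $0$ | $1/8$ | $1/6$ | $1/5$ | $1/4$ | $3/10$ | $1/3$ |
|---|---|---|---|---|---|---|---|
| Condition (1.3) | 0.333 | 0.208 | 0.167 | 0.133 | 0.083 | 0.033 | none |
| Sufficient bound $\kappa$ | 0.360 | 0.375 | 0.376 | 0.371 | 0.333 | 0.283 | 0.250 |
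| Necessary bound $\Lambda$ | 0.385 | 0.380 | 0.376 | 0.371 | 0.361 | 0.347 | 0.333 |

Taking $u=3/2$, $u=5/4$ and $u=1$ in the definition of $\Lambda$ gives

$$\Lambda(\alpha)\le\min\Big\{\frac2{3\sqrt3},\ \frac{8-4\alpha}{\sqrt{375}},\ \frac{1-\alpha}2\Big\}.$$

Using these three bounds on $[0,\alpha_0)$, $(1/5,1/4]$ and $(1/4,1/3]$, respectively, we find that $\kappa\ge0.92\,\Lambda$ on $[0,1/4]$ and $\kappa\ge\frac34\Lambda$ on $[0,1/3]$.

**Example 2.** The third value of $B$ matters at $\alpha=1/3$. For the method (1.2), the polynomial $Q$ in (3.16) is replaced by $2w-w^2=1+2uw$. With $b=i\gamma L$, we get $\operatorname{Re}a=u(2\gamma L\sin\theta-2u/3)$, which is positive for small $\theta$. So, at this inertia, every step size fails for (1.2) on some problem, while Algorithm 3.1 converges whenever $\gamma L<1/4$.

**Example 3.** The estimate in [3] uses the monotonicity of $A$ and $B$ only through that of $A+B$. Take $b=-\gamma L\,\overline G/|G|$ in (3.16). Then $\operatorname{Re}(a+b)=u(\gamma L|G|-\rho)$. If $\gamma L>1-3\alpha$ and $\theta$ is small, this number is positive and $\operatorname{Re}b<0$. Thus $A$ and $A+B$ are monotone and $B$ is $L$-Lipschitz, yet the iterates do not converge. Any proof that goes beyond $\gamma L=1-3\alpha$ must therefore use the monotonicity of $B$ itself, as Lemma 3.1 does.

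## 4. Conclusions

Algorithm 3.1 has a step size that works for all problems (1.1) with a given $L$ exactly when $\alpha\le1/3$, and any $\gamma<1/(4L)$ then suffices. The exact condition is $\gamma L<\Lambda(\alpha)$ when $\alpha\in[\alpha_0,1/5]$, and for all $\alpha\in[0,1/3]$ when $B$ is affine. For nonlinear $B$ and the remaining values of $\alpha\in[0,1/3]$, we have not determined the exact threshold. It lies between $\kappa(\alpha)$ and $\Lambda(\alpha)$, which differ by a factor of at most $4/3$.
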